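# Variable-length gains for separately encoded packet streams, and the price of not knowing the deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single encoder feeding a fixed-rate link can queue atypical data. Its error exponent with delay is then linear in the excess rate $\varepsilon$, whereas the exponent of sequential random binning for two separate encoders is quadratic. We show that separate encoders can attain the linear law without feedback, although neither can observe the atypicality. The result is for sources made of packets whose correlation is set by a hidden iid state. It requires a deadline known to the encoders, rates near an interior point of the sum-rate face, and packets that are long enough in terms of $\varepsilon$. An upper bound for finite iid sources matches it within a constant factor. If one pair of encoders must serve every deadline, the exponent for the same sources is $O(\varepsilon^2)$. Delay universality, which is free for one encoder, can therefore cost two encoders an arbitrarily large factor. The same converse shows that sequential random binning is exactly optimal for doubly symmetric binary sources at low rates, among delay-universal codes that survive a change of crossover probability within the rate region.

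## I. Introduction

Lossless compression onto a fixed-rate link can treat an unlikely stretch of data in two ways. A block code drops it. A variable-length code spends extra bits on it and lets later data wait in a queue. When the link rate exceeds the entropy by a small amount $\varepsilon$, the second method is far better: its error exponent with delay has order $\varepsilon$ rather than $\varepsilon^2$ [4], [5].

Chang, Draper and Sahai [1] sought a counterpart of variable-length coding for the Slepian–Wolf problem [3], and pointed to a basic obstacle. If two correlated streams are each uniform, neither encoder can tell when the pair is atypical, so neither knows when to spend more. Their sequential random binning accordingly does not adapt. It serves all delays at once, with an exponent of order $\varepsilon^2$.

They left upper bounds for two encoders open. The bounds in [2] and [5] give one stream to the decoder, and so do not see the sum-rate constraint. Zhou, Tan and Motani [6] prove achievability results for moderate deviations and describe the difficulty of a converse. Their converse in [7] concerns encoders that see the whole source in advance.

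This paper shows that the obstacle can be overcome, and that it matters whether the encoders know the deadline. Our bounds share a factor $\rho$, the least cost in divergence of producing one nat of backlog invisibly to each encoder.

| System | Upper bound on the exponent | Order for long packets |
|---|---|---|
| One joint encoder [5] | $\rho\,(R_x+R_y)$ | $\varepsilon$ |
| Two encoders, known deadline | $\rho\,\min\{R_x,R_y,I(X;Y)\}$ | $\varepsilon$ |
| Two encoders, every deadline | $\rho\,(R_x+R_y-H(X,Y))$ | at most $\varepsilon^2$ |

The main result is achievability in the middle row. Each encoder sends a partial description of its recent data, which we call a preview. The previews are built so that their *mutual information* tracks the joint backlog, which neither encoder knows. After an atypical stretch the previews overlap more. They then take up less room in a Slepian–Wolf code, leaving more for older data.

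Two earlier ideas lie behind the construction. Describing a source in stages is source splitting [10]. That an arbitrary two-party predicate can be realized at constant rate, given enormously long data, was shown by Applebaum and Arkis [11] for conditional disclosure of secrets. Lemma 3 is an analogue for mutual information. Our converses condition on the source's past, as in the feedforward arguments of [5], [8], [9]. The last row also uses the standard expansion of correlated product spaces [12], [13].

### A. Packet sources and the scope of the result

Think of two replicas of a stream in which some packets are corrupted, or two sensors whose correlation changes from packet to packet. A similar model, with decoder side information, is studied in [15].

The packet length we need grows extremely fast as $\varepsilon$ shrinks. We do not prove a linear law for one fixed source as $\varepsilon\to0$. The upper bounds need no packet structure.

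### B. Outline

Section II fixes notation. Section III reviews known exponents and states the results, and Section IV gives examples. Sections V and VI prove the two upper bounds. Section VII constructs the code. Two technical proofs are in the appendix.

## II. Notation

Logarithms are natural, and $|z|^+=\max\{z,0\}$. The source $Z_t=(X_t,Y_t)$, $t\ge1$, is iid with law $P$ on a finite set $\mathcal Z=\mathcal X\times\mathcal Y$. Its joint entropy is $H(P)$ and its mutual information is $I(P)$. We write $Z^t=(Z_1,\dots,Z_t)$ and $R=R_x+R_y$.

Let $\mathcal Q(P)$ be the set of laws with the same marginals and the same support as $P$. Define
$$
\rho=\inf\left\{\frac{D(Q\|P)}{H(Q)-R}\;:\;Q\in\mathcal Q(P),\ H(Q)>R\right\}.
$$
Whenever $\rho$ appears, we assume that $R>H(P)$ and that this set is nonempty.

## III. Main Results

### A. Streaming codes and known exponents

**Definition 1.** By time $t$, the $x$-encoder has emitted a string $M_x^t$ of $\lfloor tR_x/\ln2\rfloor$ bits. This string extends $M_x^{t-1}$ and is a function of $(X^t,\Omega)$. Here $\Omega$ is common randomness, independent of the source and known to all terminals. The $y$-encoder is defined likewise, and $M^t=(M_x^t,M_y^t)$.

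The encoders may be time-varying and have unbounded memory. For a source law $\mu$, let $e_\mu(t,\Delta)$ be the least probability of error in estimating $Z_t$ from $(M^{t+\Delta},\Omega)$. Put $e(\Delta)=\limsup_t e_P(t,\Delta)$ and
$$
E_{\rm fix}=\liminf_{\Delta\to\infty}\ \sup_{\text{encoders}}\frac{-\ln e(\Delta)}{\Delta},\qquad
E_{\rm any}=\sup_{\text{encoders}}\ \liminf_{\Delta\to\infty}\frac{-\ln e(\Delta)}{\Delta}.
$$
These are the exponents for a known deadline and for delay-universal, or *anytime*, encoders. We count symbol errors, as in [5]. Our upper bounds therefore also hold for the prefix errors counted in [1].

**Theorem 1 (known).**

(a) [5, Theorem 2] A joint encoder of rate $R>H(P)$ has optimal exponent
$$E_{\rm joint}=R\inf_{Q:\,H(Q)>R}\frac{D(Q\|P)}{H(Q)-R},$$
whether or not it knows the deadline.

(b) [1, Theorem 6 and Section IV-A] Sequential random binning is an anytime code with positive exponent inside the Slepian–Wolf region. For the doubly symmetric binary source $\mathrm{DSBS}(p)$ and $R_x,R_y\le\ln2$, it achieves
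$$\max_{0\le s\le1}\Big\{sR-(1+s)\ln\sum_zP(z)^{1/(1+s)}\Big\}.$$

### B. Coding for a known deadline

**Definition 2.** Let $\pi$ be a positive law on a finite state set $\mathcal S$. Let $p_s$, $s\in\mathcal S$, be distinct laws on a finite product alphabet, all with the same two marginals. In the *packet source* of length $L$, the states $S_t$ are iid with law $\pi$, and $(X_t,Y_t)$ consists of $L$ iid *samples* from $p_{S_t}$. No terminal observes the states.

Each encoder's entire input is independent of the state sequence. Let $H_x,H_y$ be the marginal entropies of one sample, and let $H_s=H(p_s)$ and $I_s=H_x+H_y-H_s$. Write $\bar H,\bar I$ for their means under $\pi$. We assume $\sigma^2=\operatorname{Var}H_S>0$, which implies $\bar I>0$.

Fix $\gamma\in(0,1)$ and take $R_x=Lr_x$, $R_y=Lr_y$, where
$$
r_x=H_x-\gamma\bar I+\varepsilon/2,\qquad r_y=H_y-(1-\gamma)\bar I+\varepsilon/2. \tag{1}
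$$
Thus $r_x+r_y=\bar H+\varepsilon$, and $\gamma$ selects a point of the sum-rate face.

Let $\Lambda(\lambda)=\ln\mathbb E\,e^{\lambda(H_S-\bar H)}$. For $0<\varepsilon<\max_sH_s-\bar H$, let $\theta(\varepsilon)$ be the positive root of $\Lambda(\theta)=\theta\varepsilon$. Then
$$\theta(\varepsilon)\sim 2\varepsilon/\sigma^2\qquad(\varepsilon\to0).$$

**Theorem 2.** Consider a packet source with rates (1), and let $0<\beta<\gamma(1-\gamma)\bar I$. For every sufficiently small $\varepsilon>0$ there is an $L_0$ such that, for all $L\ge L_0$,
$$E_{\rm fix}\ \ge\ \beta\,\theta(\varepsilon).$$

**Theorem 3.** For any finite iid source, $E_{\rm fix}\le\rho\,\min\{R_x,R_y,I(P)\}$.

### C. Coding for every deadline

**Definition 3.** For $Q\in\mathcal Q(P)$, let $\nu_b$ be the law under which the $Z_t$ are independent, with law $P$ for $t\le b$ and law $Q$ for $t>b$. A pair of encoders *tolerates* $Q$ if
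$$\lim_{d\to\infty}\ \limsup_{b\to\infty}\ \sup_{t>b}\ e_{\nu_b}(t,d)=0.$$

No rate of convergence is required, and the decoder may know $b$ and $Q$.

**Theorem 4.** For any finite iid source:

(i) $E_{\rm any}\le\rho\,(R-H(P))$.

(ii) If a pair of encoders tolerates $Q\in\mathcal Q(P)$ with $H(Q)\le R$, then
$$\limsup_{\Delta\to\infty}\frac{-\ln e(\Delta)}{\Delta}\le D(Q\|P)+\rho\,(R-H(Q)).$$

**Corollary 1.** In the setting of Theorem 2, for small $\varepsilon$ and then large $L$, with $\theta=\theta(\varepsilon)$,
$$
\beta\theta\le E_{\rm fix}\le\theta\min\{r_x,r_y,\bar I\},\qquad
E_{\rm joint}\le\theta(\bar H+\varepsilon),\qquad
0<E_{\rm any}\le\theta\varepsilon .
$$
Hence $E_{\rm fix}/E_{\rm joint}\ge\beta/(\bar H+\varepsilon)$ and $E_{\rm fix}/E_{\rm any}\ge\beta/\varepsilon$. The latter ratio is therefore unbounded over finite iid sources and rate pairs.

*Proof.* Let $Q\in\mathcal Q(P)$ be the packet source with state law $\pi'(s)=\pi(s)e^{\theta(H_s-\bar H-\varepsilon)}$. Then
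$$D(Q\|P)\le D(\pi'\|\pi)=\theta\,(\mathbb E_{\pi'}H_S-\bar H-\varepsilon)\le\theta\,(H(Q)-R)/L .$$
Since $D(\pi'\|\pi)>0$, this gives $H(Q)>R$ and $\rho\le\theta/L$. Also $L\bar H\le H(P)\le L\bar H+\ln|\mathcal S|$. So $I(P)\le L\bar I$ and $R-H(P)\le L\varepsilon$, and the rates lie inside the Slepian–Wolf region for large $L$. Apply Theorems 1–4. ∎

Below, $h_2$ and $d_2$ denote binary entropy and binary divergence.

**Corollary 2.** Let $P=\mathrm{DSBS}(p)$ with $0<p<1/2$. Let $R_x,R_y\le\ln2$ and $R=\ln2+h_2(q)$, where
$$p<q\le\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}.$$
Among encoders that tolerate $\mathrm{DSBS}(q')$ for every $q'\in(p,q)$, the best anytime exponent is exactly $d_2(q\|p)$. Sequential random binning attains it.

## IV. Numerical Results

### A. Example 1: two replicas

Let the samples be uniform bits. With probability $1-p$ the two packets are equal, and otherwise they are independent. Write $\varepsilon=\delta\ln2$, and take $p=0.1$ and $\gamma=1/2$. To leading order as $\delta\to0$, with $L$ large for each $\delta$, Corollary 1 gives
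$$5\,\delta\lesssim E_{\rm fix}\lesssim12.3\,\delta,\qquad E_{\rm joint}\lesssim24.5\,\delta,\qquad E_{\rm any}\lesssim22.3\,\delta^2 .$$

For general $p$ and $\gamma$, the limiting ratio of our lower and upper bounds on $E_{\rm fix}$ is at least
$$\frac{\gamma(1-\gamma)(1-p)}{p+(1-\gamma)(1-p)}.$$
This tends to $1$ if $p\to0$ and then $\gamma\to1$. So Theorem 3 cannot be improved by any universal constant factor.

### B. Example 2: the symmetric source of [1]

For $\mathrm{DSBS}(0.1)$ with $R_x=R_y$, the exponents in nats are as follows.

| $R-H(P)$ | 0.021 | 0.049 | 0.088 |
|---|---|---|---|
| Sequential binning (optimal in Corollary 2) | 0.00051 | 0.0029 | 0.0098 |
| Theorem 4(i), all anytime codes | 0.0021 | 0.012 | 0.044 |
| Side-information upper bound [5] | 0.057 | 0.067 | 0.083 |
| Joint encoder | 0.10 | 0.27 | 0.55 |

## V. An upper bound for a known deadline

Both converses insert a burst of high-entropy symbols and show that too little information about it arrives in time. For a source law $\mu$, put
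$$h_\mu(t,n)=H_\mu(Z_t\mid Z^{t-1},M^n,\Omega).$$
Over any $m$ consecutive times, the two links carry at most $mR+2$ nats.

Fix $Q,\bar Q\in\mathcal Q(P)$ with $H(\bar Q)>R$, and fix $\kappa>0$. For a delay $\Delta$, let $A=\lceil\kappa\Delta\rceil$. Let $\mu_{b,\Delta}$ be obtained from $\nu_b$ by using the law $\bar Q$ on the *burst* $(b-A,b]$.

**Lemma 1.** For each $c>0$ there is a constant $C$, independent of the encoders, $b$ and $\Delta$, with the following property. If $\mu=\mu_{b,\Delta}$ satisfies
$$\sum_{t=b-A+1}^{b}h_\mu(t,b+\Delta)\ge c\Delta, \tag{2}$$
then some $t$ in the burst has
$$e_P(t,\Delta)\ge\exp\{-\Delta[\kappa D(\bar Q\|P)+D(Q\|P)]-C\sqrt\Delta\}.$$

*Proof.* Some term of (2) is at least $c/(\kappa+1)$. Since $t\le b$, the same bound holds for $H_\mu(Z_t\mid M^{t+\Delta},\Omega)$. By Fano's inequality, every estimate of $Z_t$ at delay $\Delta$ errs with $\mu$-probability at least a constant $p_0>0$.

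Under $\mu$, the log-likelihood ratio of $Z^{b+\Delta}$ between $\mu$ and $P$ has mean $AD(\bar Q\|P)+\Delta D(Q\|P)$ and variance $O(\Delta)$. By Chebyshev's inequality, it is at most its mean plus $O(\sqrt\Delta)$ outside an event of probability $p_0/2$. Change measure on the remaining part of the error event. ∎

*Proof of Theorem 3.* Let $B=\min\{R_x,R_y,I(P)\}$. Take $Q=P$ and $\kappa>B/(H(\bar Q)-R)$. Given $\Delta$ and a pair of encoders, define
$$\Phi(a)=H(M_x^{a+\Delta}\mid X^a,\Omega)+H(M_y^{a+\Delta}\mid Y^a,\Omega).$$
This depends only on the marginal laws of the two streams, so the burst does not affect it. Since $\Phi\ge0$, there are arbitrarily large $a$ with $\Phi(a+A)\ge\Phi(a)-1$. Put $b=a+A$. Under $\mu_{b,\Delta}$,
$$H(M^{b+\Delta}\mid Z^a,\Omega)\le\Phi(a)+AR+2,$$
$$H(M^{b+\Delta}\mid Z^b,\Omega)=\Phi(b)-I(M_x^{b+\Delta};M_y^{b+\Delta}\mid Z^b,\Omega)\ge\Phi(b)-\Delta B-1 .$$
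The last step uses the link rates and data processing.

Subtracting, the messages carry at most $AR+\Delta B+4$ nats about the burst, given $(Z^a,\Omega)$. The left side of (2) is therefore at least $A(H(\bar Q)-R)-\Delta B-4$. For large $\Delta$ this exceeds $c\Delta$, with $c>0$ independent of the encoders.

Lemma 1 gives $E_{\rm fix}\le\kappa D(\bar Q\|P)$. Optimize over $\kappa$ and $\bar Q$. ∎

## VI. An upper bound for anytime codes

An anytime code decodes fairly well at some fixed short delay $d$. We show that it continues to do so after a suitably chosen burst, if the decoder is given the past. The links are then occupied by fresh data, and only the excess rate is left to repair the burst.

### A. Most time scales have little influence

**Lemma 2.** For each $d$ there is a constant $C_d$, independent of the encoders, $t$ and $J$, with the following property. Let $\mu^{(j)},\nu^{(j)}$, $1\le j\le J$, be product laws with factors in $\{P,Q,\bar Q\}$, all using $Q$ on $[t,t+d]$. Suppose $\mu^{(j)}$ and $\nu^{(j)}$ differ only on $\mathcal B_j\subseteq[1,t-1]$, and the sets $\mathcal B_j$ are disjoint. Then
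$$\sum_{j=1}^J\big|h_{\mu^{(j)}}(t,t+d)-h_{\nu^{(j)}}(t,t+d)\big|\le C_d .$$

The proof is in the appendix. It is the only place in this section where we use that the encoders are separate.

### B. Proof of Theorem 4

Encoders with a positive anytime exponent tolerate $P$, so (i) is the case $Q=P$ of (ii).

To prove (ii), fix $\bar Q$ and $\kappa$ such that
$$2c:=\kappa(H(\bar Q)-R)-(R-H(Q))>0,$$
and fix $E'>\kappa D(\bar Q\|P)+D(Q\|P)$. Suppose that $e(\Delta)<e^{-\Delta E'}$ for infinitely many $\Delta$. We derive a contradiction. Optimizing over $E'$, $\kappa$ and $\bar Q$ then gives (ii).

Choose $\eta\in(0,1)$ with $\eta(2+\ln|\mathcal Z|)\le c/2$. By tolerance and Fano's inequality, there is a $d$ such that
$$h_{\nu_b}(t,t+d)\le\eta\quad\text{for all large }b\text{ and all }t>b. \tag{3}$$
Take $J\ge C_d/\eta$. From the supposed infinite set of delays, choose $\Delta_1<\dots<\Delta_J$ with $\Delta_1$ large and $\eta\Delta_{j+1}\ge\Delta_j+\lceil\kappa\Delta_j\rceil$. For large $t$, define
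$$\delta_j(t)=\max_{b:\ \eta\Delta_j\le t-b\le\Delta_j}\big|h_{\mu_{b,\Delta_j}}(t,t+d)-h_{\nu_b}(t,t+d)\big| .$$
The bursts in the $j$th maximum lie at distances in $[\eta\Delta_j,\ \Delta_j+\lceil\kappa\Delta_j\rceil)$ before $t$. These ranges are disjoint, so Lemma 2 gives $\sum_j\delta_j(t)\le C_d$.

Average this inequality over an arbitrarily late interval of length $\prod_j\Delta_j$. For some $j$, the average of $\delta_j$ is at most $\eta$. Cut the interval into windows of length $\Delta=\Delta_j$. On one window $(b,b+\Delta]$, the average of $\delta_j$ is still at most $\eta$.

Let $\mu=\mu_{b,\Delta}$. If $\eta\Delta\le t-b\le\Delta-d$, then (3) gives
$$h_\mu(t,b+\Delta)\le h_\mu(t,t+d)\le\eta+\delta_j(t).$$
At most $\eta\Delta+d$ other times lie in the window. Hence
$$\sum_{t=b+1}^{b+\Delta}h_\mu(t,b+\Delta)\le2\eta\Delta+(\eta\Delta+d)\ln|\mathcal Z| . \tag{4}$$
On the other hand, the chain rule and the link rates give
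$$\sum_{t=b-A+1}^{b+\Delta}h_\mu(t,b+\Delta)\ge AH(\bar Q)+\Delta H(Q)-(A+\Delta)R-2\ge2c\Delta-2 . \tag{5}$$

For large $\Delta_1$, subtracting (4) from (5) gives (2). Lemma 1 then supplies a time $t>b-A$ with $e_P(t,\Delta_j)>e^{-\Delta_jE'}$. The interval was arbitrarily late and there are finitely many $j$. This contradicts the choice of the $\Delta_j$. ∎

### C. Proof of Corollary 2

For the upper bound, apply Theorem 4(ii) with $Q=\mathrm{DSBS}(q')$ and let $q'\uparrow q$. Here $\rho<\infty$ because $q<1/2$. In the stated range of $q$, the exponent in Theorem 1(b) equals $d_2(q\|p)$.

It remains to check that sequential random binning tolerates $\mathrm{DSBS}(q')$. The proof of [1, Lemma 4] bounds the probability that a competing pair, whose components first diverge from the truth at times $l$ and $k$, is preferred at time $n$. Its factorization uses only independence across time. Under $\nu_b$ it gives a constant times $\exp\{-\sum_{t=\min(l,k)}^nG_t(s)\}$ for any $s\in[0,1]$. Each $G_t$ is one of the functions $E_{x|y},E_{y|x},E_{xy}$ of [1], evaluated for the law at time $t$.

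The rates are inside the Slepian–Wolf regions of both laws. So for some small $s$, all six functions exceed some $c>0$. Summing over $l$ and $k$ bounds $e_{\nu_b}(t,d)$ by a constant times $\sum_{m>d}(m+1)e^{-cm}$, uniformly in $b$ and $t$. ∎

## VII. Adaptive coding for packet sources

We now prove Theorem 2. Every parameter is fixed before the block size $n$ tends to infinity.

### A. Constants that do not depend on $\varepsilon$

Let $r_x^0,r_y^0>0$ be the rates (1) at $\varepsilon=0$. Fix $\beta_1$ with $\beta<\beta_1<\gamma(1-\gamma)\bar I$. Choose $\alpha\in(H_x-\bar I,\ r_x^0)$ and a rational $g\in(0,\gamma)$ such that
$$g(\alpha-H_x+\bar I)>\beta_1 .$$
This is possible because the left side equals $\gamma(1-\gamma)\bar I$ at $\alpha=r_x^0$, $g=\gamma$.

Group $k$ consecutive packets into a *bundle*, with state $\mathbf s\in\mathcal S^k$. The $j$th *column* of a bundle consists of the $j$th sample of each of its packets. Given $\mathbf s$, the columns are iid. Let $H_{\mathbf s},I_{\mathbf s}$ be the averages of $H_s,I_s$ over the bundle, and define
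$$c_0(\mathbf s)=|\alpha-H_x+gI_{\mathbf s}|^+,\qquad c_1(\mathbf s)=g\,|\alpha-H_x+I_{\mathbf s}|^+,$$
$$f_x(\mathbf s)=\max\{\alpha,\ H_x-I_{\mathbf s}\},\qquad f_y(\mathbf s)=H_y-(1-g)I_{\mathbf s}.$$
For $w\in[0,1]$, put $c_w=(1-w)c_0+wc_1$. Note that $0\le c_w\le H_x$.

As $k\to\infty$, the means of these four functions tend to $0$, $g(\alpha-H_x+\bar I)$, $\alpha$ and $H_y-(1-g)\bar I$. We can therefore fix $k$ and $\eta>0$ with
$$\mathbb Ec_0<\eta,\qquad\mathbb Ec_1>\eta+\beta_1,\qquad\mathbb Ef_x<r_x^0,\qquad\mathbb Ef_y<r_y^0. \tag{6}$$

A *block* consists of $n$ consecutive bundles, and $\langle\cdot\rangle_b$ denotes an average over the bundles of block $b$. A block is *regular* if its four averages satisfy (6). By Hoeffding's inequality, it is irregular with probability at most $4e^{-c_*n}$ for some $c_*>0$.

Finally, fix an integer $\ell\ge1$ with
$$\frac{\beta_1\ell^2}{(\ell+1)(\ell+6)}>\beta . \tag{7}$$
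Given $\varepsilon$, we will use $\varepsilon'=\varepsilon\ell/(\ell+1)$ and $\tau=(\varepsilon-\varepsilon')/11$.

### B. A switch that neither encoder can see

**Lemma 3.** Let $\mathcal U,\mathcal V$ be finite sets and $w:\mathcal U\times\mathcal V\to[0,1]$ any function. There are an integer $N$ and maps $\varphi_u,\psi_v$ with the following property. Let $(X,Y)$ be $N$ columns in any state $\mathbf s$, and put $U=\varphi_u(X)$ and $V=\psi_v(Y)$. Then for all $u,v$, with entropies divided by $kN$,
$$\big|H(U,V)-\big(\alpha+gH_y-c_{w(u,v)}(\mathbf s)\big)\big|\le\tau, \tag{8}$$
$$H(U)\le\alpha,\qquad H(X\mid U,Y)\le f_x(\mathbf s)-\alpha+\tau, \tag{9}$$
$$H(V)=gH_y,\qquad H(Y\mid V,X)=f_y(\mathbf s)-gH_y. \tag{10}$$

*Proof.* Suppose first that $w$ takes values in $\{0,1\}$. Choose $K$ so that $gK$ is an integer. Divide the columns into equal *cells*, indexed by $z\in\mathbb Z_K^{\mathcal U\cup\{*\}}$.

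If the cells are large enough, there is a map $\chi$ of rate at most $\alpha$, acting on the $x$-samples of $K$ cells, such that
$$0\le\min\{\alpha,\ H_x-\tfrac{|\mathcal C|}{K}I_{\mathbf s}\}-H(\chi(X)\mid Y_{\mathcal C})\le\tau/2 \tag{11}$$
for every $\mathbf s$ and every subset $\mathcal C$ of the $K$ cells. Here the entropy is per sample, and $Y_{\mathcal C}$ denotes the $y$-samples in $\mathcal C$. This standard hashing fact is proved in the appendix.

The map $\varphi_u$ partitions the cells into lines parallel to the $u$th coordinate axis, and applies $\chi$ to each line. The map $\psi_v$ reveals the $y$-samples of the cells $z$ for which
$$z_*+\sum_{u'\in\mathcal U}\big(1-w(u',v)\big)z_{u'}\ \bmod K\ \in\ \{0,\dots,gK-1\}. \tag{12}$$
Because of the term $z_*$, exactly a fraction $g$ of the cells is revealed. This gives (10). The rate of $\chi$, and (11) with $|\mathcal C|=K$, give (9).

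Different lines are independent given $\mathbf s$. There are two cases.

- If $w(u,v)=0$, the form in (12) runs through $\mathbb Z_K$ along each line. Every line then has $gK$ revealed cells. So $H(U\mid V)$ is within $\tau/2$ of $\min\{\alpha,H_x-gI_{\mathbf s}\}=\alpha-c_0(\mathbf s)$.
- If $w(u,v)=1$, the form is constant along each line. A fraction $g$ of the lines is fully revealed and the rest are hidden. So $H(U\mid V)$ is within $\tau/2$ of $g\min\{\alpha,H_x-I_{\mathbf s}\}+(1-g)\alpha=\alpha-c_1(\mathbf s)$.

This proves (8) with $\tau/2$ in place of $\tau$.

For general $w$, take an integer $J\ge2H_x/\tau$. Concatenate equally large switches for the $J$ functions $\mathbf 1\{w\ge j/J\}$, $1\le j\le J$. Their average is within $1/J$ of $w$, which adds at most $\tau/2$ to the error in (8). ∎

### C. The code

**Tags, lanes and frames.** The first $N_1$ columns of each bundle form its *tag* and are sent uncoded. The two components of a tag together give an estimate of the bundle's state.

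The other columns are split into $G$ *lanes* of $2TN$ columns each, where $T=\lfloor(L-N_1)/(2GN)\rfloor$. Leftover columns are sent uncoded. Within a lane, a bundle has two *halves*, each made of $T$ groups of $N$ columns. One lane of one block thus holds $n_0=2nTNk$ samples.

Let $C_0$ bound the cost, in nats, of sending one sample uncoded on either link. Choose integers
$$G\ge\frac{2(\ell+1)C_0}{\min\{r_x^0,r_y^0\}},\qquad F'\ge\max\Big\{2\ell+3,\ \frac{2r_x}{\tau},\ \frac{2r_y}{\tau}\Big\},\qquad F=GF' .$$
Each lane is cut into *frames* of $F$ blocks. The frame boundaries of successive lanes are offset by $F'$ blocks. Data before a lane's first boundary are ignored, since only large $t$ matter.

The first $\ell+1$ and last $\ell+1$ blocks of a frame are sent uncoded in that lane. Frames are decoded separately, so we describe one frame and number its blocks $1,\dots,F$.

**The backlog.** Put $q_b=0$ for $b\le0$, and
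$$q_b=\Big|\tfrac12(q_{b-\ell}+q_{b-\ell-1})+\langle H_{\mathbf s}\rangle_b-\bar H-\varepsilon'\Big|^+\qquad(1\le b\le F). \tag{13}$$
Assign the first halves of block $j$ to *step* $b=j-\ell$, and its second halves to step $b=j-\ell-1$.

The ideal setting $w^*$ for a half of block $j$ assigned to step $b$ is the point of $[0,1]$ nearest to
$$\frac{\eta+q_b-\langle c_0\rangle_j}{\max\{\beta_1,\ \langle c_1-c_0\rangle_j\}} .$$
If block $j$ is regular and $q_b\le\beta_1$, then (6) gives
$$\langle c_{w^*}\rangle_j=\eta+q_b. \tag{14}$$
The setting $w^*$ is a continuous function of the types of the bundle states in blocks $1,\dots,j$, and this function does not depend on $n$. Choose $0<\zeta\le\tau/H_x$ so that changing each type by at most $2\zeta$ in total variation changes $w^*$ by at most $\tau/H_x$.

**Previews.** Each half of each bundle in block $j$ has its own *poll*. The common randomness selects $m$ bundles, independently and uniformly, from each of blocks $1,\dots,j$. Let $u$ and $v$ be the $x$- and $y$-components of their tags. Let $w(u,v)$ be the function $w^*$ evaluated at the types of the estimated states of the polled bundles.

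The ranges of $u$ and $v$ do not depend on $n$ or $L$, and at most $2F$ different functions $w$ occur. Apply Lemma 3 to each of them, with a common $N$ obtained by concatenation. The *previews* of a half are the values of $\varphi_u$ and $\psi_v$ on its $T$ groups of columns. Each encoder can compute its own preview.

**Binning.** At step $b=1,\dots,F-\ell-1$, let $\mathbf A$ consist of the lane's $x$-samples in block $b$ and the $x$-previews assigned to step $b$. Define $\mathbf B$ likewise for $y$. The encoders send fresh, independent random bin indices of $\mathbf A$ and $\mathbf B$. Their lengths are $n_0(r_x-\tau)$ and $n_0(r_y-\tau)$ nats, rounded up to whole bits.

The decoder recovers $(\mathbf A,\mathbf B)$ using side information $\mathbf C$. This consists of the polls, the frame's tags through block $b+\ell+1$, and the previews of block $b$. Those previews come from earlier steps or, if $b\le\ell+1$, from uncoded data.

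**Delay.** Uncoded data are released at the end of their block. The indices for step $b$ are released at the end of block $b+\ell+1$. Each link transmits in order of release.

Measure load in block durations. For large $L$, the indices, tags and leftover columns released per block use at most $r_x-\tau/2$ nats per sample on the $x$-link, and likewise on the $y$-link. This is a load of at most $1-1/F'$. By the choice of $G$, the uncoded stretch around one frame boundary has load at most $1$.

Any $j$ consecutive blocks meet at most $j/F'+2$ such stretches, so they release a load of at most $j+2$. Everything is therefore delivered within four block durations of its release, allowing for rounding. The end-to-end delay is at most
$$(\ell+6)kn. \tag{15}$$

### D. Error events

Call a poll *unrepresentative* if, in some block, the type of the polled estimated states is more than $\zeta$ from the type of all $n$ estimated states. Call a frame *good* if:

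1. All its blocks are regular.
2. In each block, at most $\zeta n$ bundle states are estimated wrongly.
3. In each block, at most $\zeta n$ first halves and at most $\zeta n$ second halves have unrepresentative polls.
4. $q_b\le\beta_1$ for every $b$.

Among $n$ independent events of probability at most $\delta$, more than $\zeta n$ occur with probability at most $2^n\delta^{\zeta n}$. State estimates are independent across bundles, and polls are independent given the source. So we can fix $N_1$ and $m$ such that conditions 1–3 fail with probability $O(e^{-c_*n})$. This choice determines $N$, and $T$ then grows with $L$.

**Lemma 4.** For large $L$, the probability that a frame is good but is decoded incorrectly is $O(e^{-c_*n})$.

*Proof.* By considering the first erroneous step, we may give the decoder the true $\mathbf C$. Write $\imath(\cdot\mid\cdot)$ for the negative logarithm of a conditional probability.

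We use the random binning bound of Miyake and Kanaya [14], conditionally on $\mathbf C$. For bin indices of $L_x$ and $L_y$ nats and any $\lambda>0$, there is a decoder that errs with probability at most $3e^{-\lambda}$ outside the event that one of
$$\imath(\mathbf A\mid\mathbf B,\mathbf C)>L_x-\lambda,\qquad\imath(\mathbf B\mid\mathbf A,\mathbf C)>L_y-\lambda,\qquad\imath(\mathbf A,\mathbf B\mid\mathbf C)>L_x+L_y-\lambda$$
holds.

Let $\Sigma$ be the state sequence of the frame. First consider these three quantities with $\Sigma$ added to the conditioning. Fix states, tags and polls that make the frame good. Each quantity is then a sum of $4nT$ independent terms, one for each group of $N$ columns in block $b$ or in the newly previewed halves. The terms are bounded by a constant independent of $n$ and $T$.

By (9), (10) and regularity, the first two sums have means at most $n_0(r_x^0+\tau)$ and $n_0r_y^0$.

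For the third sum, consider the $n$ halves of one block that are assigned to a step $b'$. Their average normalized preview entropy $H(U,V)$ is within $3\tau$ of $\alpha+gH_y-\eta-q_{b'}$. This follows from (14): one $\tau$ comes from (8), one from the error in $w$ for representative polls, and one from unrepresentative polls.

The previews of block $b$ are known, so their entropy is subtracted. The entropy of the new previews is added. By (13), the mean of the third sum is therefore at most
$$n_0\Big(\langle H_{\mathbf s}\rangle_b+\tfrac12(q_{b-\ell}+q_{b-\ell-1})-q_b+6\tau\Big)\le n_0(\bar H+\varepsilon'+6\tau).$$

By Hoeffding's inequality, each sum exceeds its mean by more than $\tau n_0$ with probability at most $e^{-c'nT}$, where $c'>0$ does not depend on $n$ or $T$. For large $T$ this is at most $e^{-c_*n}$.

It remains to remove $\Sigma$. For any discrete variables $W,W'$,
$$\imath(W\mid W')\le\imath(W\mid W',\Sigma)+\imath(\Sigma\mid W').$$
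The last term exceeds $Fnk\ln|\mathcal S|+c_*n$ with probability at most $e^{-c_*n}$. For large $T$, this threshold is below $\tau n_0$.

Thus on a good frame, outside an event of probability $O(e^{-c_*n})$, the three original quantities are at most
$$n_0(r_x^0+3\tau),\qquad n_0(r_y^0+2\tau),\qquad n_0(\bar H+\varepsilon'+8\tau).$$
Since $\varepsilon-\varepsilon'=11\tau$, each lies at least $\tau n_0$ below the corresponding index length. Take $\lambda=\tau n_0$ and sum over the steps. ∎

The remaining event, overflow of the backlog, determines our exponent.

**Lemma 5.** Let $\theta'=\theta(\varepsilon')$. There is an integer $l_0$, depending only on $\ell$, such that
$$\Pr[q_b>\beta_1]\le2^F\exp\{-nk[\ell\theta'\beta_1-l_0\Lambda(\ell\theta')]\}.$$

*Proof.* Put $\xi_j=\langle H_{\mathbf s}\rangle_j-\bar H-\varepsilon'$. For a fixed set $\mathcal G\subseteq\{1,\dots,F\}$, define a linear recursion with zero initial values:
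$$q^{\mathcal G}_b=\mathbf 1\{b\in\mathcal G\}\Big(\tfrac12\big(q^{\mathcal G}_{b-\ell}+q^{\mathcal G}_{b-\ell-1}\big)+\xi_b\Big).$$
The true backlog equals $q^{\mathcal G}$ for $\mathcal G=\{j:q_j>0\}$. By a union bound, it suffices to treat each of the $2^F$ fixed sets.

Let $\omega_l$ be the probability that a walk from $0$, with equally likely steps $\ell$ and $\ell+1$, visits $l$. Unrolling the recursion gives
$$q_b^{\mathcal G}=\sum_{j\le b}a_j\xi_j,\qquad 0\le a_j\le\omega_{b-j},$$
with deterministic coefficients $a_j$. By the renewal theorem, $\omega_l\to1/(\ell+\frac12)$. So there is an $l_0$ with $\omega_l\le1/\ell$ for all $l\ge l_0$.

The $\xi_j$ are independent, and each is an average of $nk$ iid terms. Chernoff's bound with parameter $nk\ell\theta'$ gives
$$\frac1{nk}\ln\Pr[q_b^{\mathcal G}>\beta_1]\le-\ell\theta'\beta_1+\sum_j\big[\Lambda(\ell\theta'a_j)-\ell\theta'a_j\varepsilon'\big].$$
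The convex function $\Lambda(\lambda)-\lambda\varepsilon'$ vanishes at $0$ and $\theta'$, so it is nonpositive between them. Every term with $b-j\ge l_0$ is therefore nonpositive. Each of the at most $l_0$ other terms is at most $\Lambda(\ell\theta')$. ∎

*Proof of Theorem 2.* Given $\Delta$, take $n=\lfloor\Delta/((\ell+6)k)\rfloor$. By (15), the code meets the deadline. A packet is recovered if its frame is decoded correctly in each of the $G$ lanes. For large $L$, Lemmas 4 and 5 give
$$E_{\rm fix}\ge\frac{\min\{c_*/k,\ \ell\theta'\beta_1-l_0\Lambda(\ell\theta')\}}{\ell+6}.$$
The constants $c_*,k,\ell,l_0,\beta_1$ do not depend on $\varepsilon$. As $\varepsilon\to0$, we have $\Lambda(\ell\theta')=O(\varepsilon^2)$ and $\theta'/\theta(\varepsilon)\to\ell/(\ell+1)$. By (7), the right side exceeds $\beta\theta(\varepsilon)$ for all small $\varepsilon$. ∎

## VIII. Future Directions

### A. Shorter packets

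The switch of Lemma 3 has size doubly exponential in the length of a poll. It remains open whether the known-deadline exponent of a fixed binary symmetric source can be of larger order than $\varepsilon^2$ near the sum-rate face.

### B. The exact constant

For long packets near the boundary, we have placed $E_{\rm fix}/\theta$ between $\gamma(1-\gamma)\bar I$ and $\min\{r_x,r_y,\bar I\}$. Closing this gap seems to require knowing how much mutual information two separate maps can switch on and off.

### C. Anytime codes tuned to one source

Corollary 2 assumes tolerance, and without it we have only Theorem 4(i). Any anytime code that beats sequential random binning in that setting must fail after some change of source within the rate region. We do not know whether such a code exists.

## Appendix: Technical proofs

### A. Proof of Lemma 2

Discard letters of zero marginal probability, and view the support of $P$ as a bipartite graph. Let $\mathcal K_x\subseteq L^2(P_X)$ and $\mathcal K_y\subseteq L^2(P_Y)$ be the functions that are constant on each connected component. For $Q'\in\{P,Q,\bar Q\}$, define
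$$(\mathsf T_{Q'}g)(x)=\mathbb E_{Q'}[g(Y)\mid X=x].$$

This operator maps $\mathcal K_y$ isometrically onto $\mathcal K_x$, in a way that does not depend on $Q'$. It maps $\mathcal K_y^\perp$ into $\mathcal K_x^\perp$. If $\|\mathsf T_{Q'}g\|=\|g\|$, then $g(Y)$ is almost surely a function of $X$, so $g\in\mathcal K_y$. Hence all three operators have norm at most some $\lambda<1$ on $\mathcal K_y^\perp$.

Expand a function of $X^{t-1}$ orthogonally as $f=\sum_{\mathcal I}f_{\mathcal I}$, over $\mathcal I\subseteq[1,t-1]$. The component $f_{\mathcal I}$ lies in the tensor product of $\mathcal K_x^\perp$ at times in $\mathcal I$ and $\mathcal K_x$ at other times. Expand a function $g$ of $Y^{t-1}$ in the same way. For any of our product laws $\mu$, with factors $\mu_i$,
$$\mathbb E_\mu[fg]=\sum_{\mathcal I}\Big\langle f_{\mathcal I},\ \Big(\bigotimes_i\mathsf T_{\mu_i}\Big)g_{\mathcal I}\Big\rangle .$$
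The term for $\mathcal I$ depends only on the factors at times in $\mathcal I$. Its absolute value is at most $\lambda^{|\mathcal I|}\|f_{\mathcal I}\|\|g_{\mathcal I}\|$. Each $\mathcal I$ meets at most $|\mathcal I|$ of the sets $\mathcal B_j$. Using $i\lambda^i\le1/(1-\lambda)$ and the Cauchy–Schwarz inequality,
$$\sum_j\big|\mathbb E_{\mu^{(j)}}[fg]-\mathbb E_{\nu^{(j)}}[fg]\big|\le2\sum_{\mathcal I}|\mathcal I|\lambda^{|\mathcal I|}\|f_{\mathcal I}\|\|g_{\mathcal I}\|\le\frac{2\|f\|\|g\|}{1-\lambda}. \tag{16}$$

Now fix $\Omega$. The past $X^{t-1}$ determines a map $\Gamma_x$ from $(x_t,\dots,x_{t+d})$ to the bits emitted at times $t,\dots,t+d$. Define $\Gamma_y$ likewise. The pair $(\Gamma_x,\Gamma_y)$ takes at most $K_d$ values, where $K_d$ depends only on $d$, the alphabets and the rates.

All the laws use $Q$ on $[t,t+d]$. So $h_\mu(t,t+d)$ is the expectation of one fixed function of $(\Gamma_x,\Gamma_y)$, with values in $[0,\ln|\mathcal Z|]$. Apply (16) with $f$ and $g$ the indicators of a value of $\Gamma_x$ and a value of $\Gamma_y$. Sum over the pairs of values and average over $\Omega$. This proves the lemma with $C_d=2K_d\ln|\mathcal Z|/(1-\lambda)$. ∎

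### B. Proof of (11)

Let the $K$ cells hold $N_2$ samples in total, and let $\chi$ take at most $M=\lfloor e^{\alpha N_2}\rfloor$ values. The left inequality of (11) holds for every such $\chi$.

Choose $\chi$ uniformly at random. Given $(x,y_{\mathcal C})$, the conditional probability of the bin containing $x$ has mean at most $p(x\mid y_{\mathcal C})+1/M$. By Jensen's inequality, the unnormalized entropy satisfies
$$\mathbb E_\chi H(\chi(X)\mid Y_{\mathcal C})\ge\mathbb E\min\{-\ln p(X\mid Y_{\mathcal C}),\ \ln M\}-\ln2 .$$
By the law of large numbers, the right side is $N_2\big(\min\{\alpha,H_x-|\mathcal C|I_{\mathbf s}/K\}-o(1)\big)$.

The nonnegative differences in (11), summed over the finitely many pairs $(\mathbf s,\mathcal C)$, thus have expectation $o(1)$. For large cells, some $\chi$ makes all of them at most $\tau/2$. ∎
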